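# Change-point analysis by moments of higher-order periodograms: the exact rate at every order

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how accurately a change-point in a series of length $T$ can be located by matching the periodogram, the bispectrum and their higher-order analogues, at the Fourier frequencies, to their expectations. The change is assumed to stay away from the ends and the midpoint of the sample. For independent observations, under moment and non-degeneracy conditions, a change in mean has best standard error of order $T^{2^{-r}}$ observations when orders up to $r$ are used. Each further order thus takes a square root of the error. If the two laws first differ in moment $q\le r$, then $r$ is replaced by $\lfloor r/q\rfloor$. The result for a mean change also holds for Gaussian series with exponentially decaying covariances, whose spectrum may change as well. For a shift of $\delta\in[T^{-1/2},1]$ standard deviations in Gaussian white noise, the answer is $\delta^{-2}(T\delta^2)^{2^{-r}}$ uniformly in $r$. For fixed $r\ge 2q$, a linear-time estimator attains the rate without knowing the two laws.

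## 1. Introduction

In the time domain, a shift of $\delta\le1$ standard deviations can be located to within about $\delta^{-2}$ observations, and no better (Hinkley, 1970; Verzelen et al., 2023). Most frequency domain procedures compare spectra computed on different parts of the sample (Picard, 1985; Lavielle and Ludeña, 2000; Casini and Perron, 2024). Terdik, Fotopoulos and Jandhyala (2016) proposed instead to fit the periodogram of the whole sample to its first moment. They sought an asymptotically normal estimator with time-domain accuracy, with all means and variances unknown.

Their proposal raises a basic question. Spectral statistics of the whole sample ignore the time origin. How much of the information on a change-point can moment fitting recover from them, and how much more is recovered from the bispectrum, the trispectrum and so on?

The same statistics are used in multi-reference alignment, where a signal is estimated from noisy, cyclically shifted copies. At high noise, moments of low order attain the optimal sample complexity (Perry et al., 2019) and, when optimally weighted, are almost efficient (Balanov et al., 2026). At low noise, Abas et al. (2022) found numerically that third moments bring large gains. Dou et al. (2024) showed that their third-order procedure nevertheless misses the optimal rate in part of that regime. We know of no earlier result that gives the loss for a change-point as a function of the order.

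We answer the question up to constant factors, in the three models of Section 2 and for a change away from the ends and the midpoint. For a change in mean, the best standard errors at orders $2,3,4,\dots$ are
$$T^{1/4},\quad T^{1/8},\quad T^{1/16},\quad\dots$$
No fixed order reaches time-domain accuracy. In Gaussian white noise, that accuracy is reached exactly when $r\ge\log_2\log(T\delta^2)-O(1)$.

The lower bound starts from the familiar fact that a transitive symmetry spreads the influence of a low-degree polynomial evenly over its variables (see O'Donnell, 2014). Here the change-point breaks the symmetry, and we show that its effect is limited to one square root per degree. Optimizing over polynomials of given degree is in the spirit of Schramm and Wein (2022). The upper bound multiplies moving-sum filters of widths $b,b,b^2,b^4,\dots$. It resembles the successive zooming of Lan et al. (2009), but takes place inside one shift-invariant statistic.

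Section 2 formulates the problem and proves the lower bound. Section 3 gives the matching upper bound, the estimator and two optimality theorems for estimators. Section 4 contains examples, and the Appendix contains a variance calculation.

## 2. Problem formulation and basic approach

2.1. *The models.* We observe $X=(X_0,\dots,X_{T-1})$, where $X_t=X_t^{(B)}$ for $t<\tau$ and $X_t=X_t^{(A)}$ for $t\ge\tau$. Its law is $\mathbf P_\tau$, and time indices are read modulo $T$. Put $d(\omega)=\sum_tX_te^{it\omega}$. Following Brillinger and Rosenblatt (1967), the periodogram of order $j$ has ordinates
$$T^{-1}d(\omega_1)\cdots d(\omega_j),\qquad \omega_1+\dots+\omega_j=0 \pmod{2\pi},$$
where the $\omega_i$ are multiples of $2\pi/T$, zero included. Let $\mathscr S_r$ be the space of real-valued linear combinations of the constant $1$ and the ordinates of orders at most $r$. Let $(Sx)_t=x_{t-1}$ be the cyclic shift.

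**Proposition 2.1.** *$\mathscr S_r$ is the space of real polynomials $F$ of degree at most $r$ with $F(Sx)=F(x)$.*

**Proof.** The Fourier transform is an invertible linear change of variables, and $S$ multiplies $d(\omega)$ by $e^{i\omega}$. A polynomial is therefore invariant exactly when the frequencies in each of its monomials sum to zero. □

An estimator obtained by equating $F$ to its expectation has a linearized standard error equal to the standard deviation of $F$ divided by the slope of its mean. Accordingly, define
$$e_r(\tau)=\inf_{F\in\mathscr S_r}\frac{\operatorname{sd}_\tau(F)}{|E_{\tau+1}F-E_\tau F|},$$
where statistics with zero slope are omitted. This is the criterion of Godambe (1960). Its square is the variance bound for the optimally weighted method of moments (Hansen, 1982) based on all ordinates up to order $r$. The weights may depend on every parameter of the model.

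We consider three models and attach a benchmark $H$ to each.

**(M1)** The observations are independent, with law $P$ before the change and $Q$ after it. Both laws have $2r$ finite moments and at least $r+1$ support points. The first moment in which they differ has order $q\le r$. Put $k=\lfloor r/q\rfloor$ and $H=T^{2^{-k}}$.

**(M2)** The pair $(X^{(B)},X^{(A)})$ is jointly stationary and Gaussian, with different means and exponentially decaying auto- and cross-covariances. The eigenvalues of $\Sigma_\tau=\operatorname{Cov}_\tau(X)$ are bounded away from zero, uniformly in $T$ and $\tau$. Put $q=1$, $k=r$ and $H=T^{2^{-r}}$.

**(M3)** The observations are independent and Gaussian with common variance $\sigma^2$. The means differ by $\delta\sigma$, where $T^{-1/2}\le\delta\le1$. Put $q=1$, $k=r$ and $H=\delta^{-2}(T\delta^2)^{2^{-r}}$.

For the upper bounds we assume that, for a fixed $\eta>0$,
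$$\eta T\le\tau<\tau+1\le(1/2-\eta)T.\tag{2.1}$$
For independent data, a cyclic shift exchanges $(\tau,P,Q)$ and $(T-\tau,Q,P)$, so the choice of the first half is a labelling convention. The exclusion of the midpoint is a real restriction.

In (M1) and (M2), the laws and $r$ are fixed and $T$ is large. Positive constants $c,C$ may then depend on the laws, $r$ and $\eta$. In (M3) they depend only on $\eta$.

2.2. *Moment properties of shift-invariant statistics.* Consider tensors over $(\mathbf R^l)^T$, so that each index consists of a time and a coordinate. Write $\|\cdot\|$ for the Euclidean norm, and let $S$ act on all indices at once. Let $\Pi_tA$ be the part of $A$ whose first index has time $t$. Let $A[V]$ be the contraction of the last indices of $A$ with $V$.

**Lemma 2.1.** *Let $\kappa\ge1$ and $T\delta^2\ge1$. For $1\le j\le k$, let $A_j$ be a tensor of order $j$ with $\|A_j\|^2\le\kappa^jj!$. Suppose that, for each $1\le a<T$,*
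$$S^aA_j=A_j+\sum_{i=1}^{k-j}\frac{A_{j+i}[V_{a,i}]}{i!},\qquad\|V_{a,i}\|\le(2a\delta^2)^{i/2},\tag{2.2}$$
*for some tensors $V_{a,i}$ of order $i$. Put $\varepsilon=(T\delta^2)^{-2^{-k}}$ and $C_j=12(2j\kappa^{j+1}j!)^{1/2}$. Then*
$$\rho_j:=\max_t\|\Pi_tA_j\|\le C_j\,\delta\,\varepsilon^{2^{j-1}}.$$

**Proof.** Fix $t$ and a real number $B\in(0,T]$. Different times give orthogonal parts of $A_j$, so
$$\sum_{a=0}^{\lceil B\rceil-1}\|\Pi_tS^aA_j\|^2=\sum_{a=0}^{\lceil B\rceil-1}\|\Pi_{t-a}A_j\|^2\le\kappa^jj!.$$
Some integer $0\le a\le B$ therefore has $\|\Pi_tS^aA_j\|^2\le\kappa^jj!/B$. Using (2.2) if $a>0$, we obtain
$$\rho_j\le\Big(\frac{\kappa^jj!}{B}\Big)^{1/2}+\sum_{i=1}^{k-j}\frac{(2B\delta^2)^{i/2}}{i!}\,\rho_{j+i}.\tag{2.3}$$

We argue by downward induction on $j$. The sum is empty when $j=k$. Put $\varepsilon_j=\varepsilon^{2^{j-1}}$ and take
$$B=(72\kappa j\delta^2\varepsilon_j^2)^{-1}.$$
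This is at most $T$, because $\delta^2\varepsilon_j^2\ge\delta^2\varepsilon_k^2=1/T$. The first term of (2.3) then equals $C_j\delta\varepsilon_j/2$.

For the other terms, note that $\varepsilon_{j+i}=\varepsilon_j^{2^i}\le\varepsilon_j^{i+1}$. Also $(j+i)!/j!\le j^i(i+1)!$, which gives
$$C_{j+i}/C_j\le(\kappa j)^{i/2}(i+1)\sqrt{i!}.$$
By the induction hypothesis, the $i$th term of the sum is at most
$$C_j\delta\varepsilon_j\,6^{-i}(i+1)/\sqrt{i!}\le3^{-i}C_j\delta\varepsilon_j.$$
These terms add up to at most $C_j\delta\varepsilon_j/2$. □

**Theorem 2.1.** *In each of (M1)–(M3), for all $0<\tau<T$ and $F\in\mathscr S_r$,*
$$|E_{\tau\pm1}F-E_\tau F|\le CH^{-1}\operatorname{sd}_\tau(F).$$

**Proof.** By homogeneity, it suffices to bound the left side by $C/H$ when $\operatorname{Var}_\tau F\le1$.

*Model (M1).* Let $\phi(x)=(x,\dots,x^r)$. For some $\kappa\ge1$, its covariance matrices under $P$ and $Q$ have eigenvalues in $[1/\kappa,\kappa]$. There is a unique polynomial $p$, affine in each of its $T$ vector arguments, such that
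$$F=p(\phi(X_0),\dots,\phi(X_{T-1})).$$
By uniqueness, $p$ is shift-invariant.

Put $s_t=E_\tau\phi(X_t)$ and $\xi_t=\phi(X_t)-s_t$. In the expansion $F=\sum_j\nabla^jp(s)[\xi^{\otimes j}]/j!$, terms involving different sets of times are orthogonal. Hence
$$E_\tau F=p(s),\qquad\sum_{j\ge1}\frac{\|\nabla^jp(s)\|^2}{\kappa^jj!}\le\operatorname{Var}_\tau F\le1.\tag{2.4}$$

The first $q-1$ coordinates of $s_t$ depend on neither $t$ nor $\tau$. Fix them at their common values, and denote the resulting polynomial and mean vector by $\tilde p$ and $\tilde s$. Each remaining variable has degree at least $q$ in the observations. Thus $\tilde p$ is shift-invariant of degree at most $k$. By (2.4), the tensors $A_j=\nabla^j\tilde p(\tilde s)$ satisfy $\|A_j\|^2\le\kappa^jj!$.

Let $\delta=\|E_P\phi-E_Q\phi\|$. The vector $v_a=S^a\tilde s-\tilde s$ is nonzero at no more than $2a$ times, so $\|v_a\|^2\le2a\delta^2$. Invariance gives $S^aA_j=\nabla^j\tilde p(\tilde s+v_a)$. Taylor's formula now gives (2.2) with $V_{a,i}=v_a^{\otimes i}$.

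Moving $\tau$ by one alters $\tilde s$ at a single time, by a vector of norm $\delta$. Therefore
$$|E_{\tau\pm1}F-E_\tau F|\le\sum_{j=1}^k\rho_j\delta^j/j!,\tag{2.5}$$
which is at most $C/H$ by Lemma 2.1.

*Models (M2) and (M3).* Let $s=E_\tau X$ and $A_j=E_\tau\nabla^jF$, and choose $\kappa\ge1$ with $\Sigma_\tau\ge I/\kappa$. The Hermite expansion gives
$$\operatorname{Var}_\tau F=\sum_{j\ge1}\frac{\|(\Sigma_\tau^{1/2})^{\otimes j}A_j\|^2}{j!},$$
so again $\|A_j\|^2\le\kappa^jj!$.

For a polynomial $G$, its expectation under $N(s,\Sigma)$ is $\{\exp(\frac12\langle\Sigma,\nabla^2\rangle)G\}(s)$. Consequently,
$$E_{N(s+v,\Sigma_\tau+U)}\nabla^jF=\sum_{i\ge0}\frac{A_{j+i}[V_i]}{i!},\qquad V_i=\sum_{2m\le i}\frac{i!\;v^{\otimes(i-2m)}\otimes U^{\otimes m}}{(i-2m)!\,m!\,2^m}.\tag{2.6}$$
Take $v=S^as-s$ and $U=S^a\Sigma_\tau S^{-a}-\Sigma_\tau$. By invariance, the left side is $S^aA_j$.

In (M3), rescale so that $\sigma=1$. Then $\kappa=1$ and $U=0$, so (2.2) and (2.5) hold as before. Since $\delta,\varepsilon\le1$, the right side of (2.5) is at most $\delta^2\varepsilon\sum_{j\ge1}C_j/j!$. The series converges and $\delta^2\varepsilon=1/H$.

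In (M2), joint stationarity shows that $v$ is supported on $[0,a)\cup[\tau,\tau+a)$, and $U$ on the corresponding rows and columns. Since $\Sigma_\tau$ has bounded operator norm, $\|v\|+\|U\|\le C\sqrt a$. Thus (2.2) holds with a sufficiently large constant $\delta$, and Lemma 2.1 gives $\rho_j\le C/H$.

Finally, apply (2.6) with $j=0$ to the passage from $\tau$ to $\tau\pm1$. Now $v$ and $U$ have bounded norms and are supported on one coordinate and on its row and column, respectively. By the symmetry of $A_i$, we have $|A_i[V_i]|\le\sqrt i\,\rho_i\|V_i\|\le C/H$ for $i\ge1$. □

***Remarks.***

1. The proof uses invariance under cyclic shifts. It does not cover tapered or zero-padded statistics, which refer to a time origin.
2. The bispectrum generically determines a sample up to a cyclic shift (see Bendory et al., 2018). For $r\ge3$, a lower bound for one series must therefore restrict the way in which the ordinates are used. Theorems 3.3 and 3.4 give two precise consequences for estimators.

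## 3. Parameter estimation and one-step methodology

Put $Y_t=X_t^q$, and let $\Delta\ne0$ be its mean before the change minus its mean after the change. For a finitely supported function $f$ on $\mathbf Z$, define
$$D_f(t)=\sum_uf(u)(Y_{t+u}-Y_{t+u-1}).$$
The mean of $Y$ jumps by $\Delta$ at $0$ and by $-\Delta$ at $\tau$. Reading $f$ modulo $T$, we obtain
$$E_\tau D_f(t)=\Delta\{f(-t)-f(\tau-t)\}.\tag{3.1}$$

We use three profiles:
$$\Lambda(x)=(1-|x|)_+,\qquad K(x)=\min\{1,(2-|x|)_+\},\qquad L(x)=\operatorname{sgn}(x)\min\{|x|,(4-|x|)_+\}.$$
For $k\ge2$, choose integer widths satisfying
$$b=b_0=b_1,\qquad b_{i+1}\ge5b_i\ \ (1\le i\le k-2),\qquad10b_{k-1}\le\eta T,\tag{3.2}$$
and set $b_k=T$. The basic statistic is
$$\Psi(f)=\sum_{t=0}^{T-1}D_{\Lambda(\cdot/b)}(t)\,D_f(t)\prod_{i=2}^{k-1}D_{K(\cdot/b_i)}(t).\tag{3.3}$$
It belongs to $\mathscr S_{kq}$ by Proposition 2.1. Its first two factors measure the distance between the two jumps. The other factors damp the noise from times $t$ far from a jump.

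For an integer $\theta$, put $L_\theta(u)=L((u-\theta)/b)$ and $K_\theta(u)=K((u-\theta)/(2b))$. If $|\theta-\tau|\le b$, Lemma A.1 gives
$$E_\tau\Psi(L_\theta)=-\Delta^k(\tau-\theta),\qquad E_\tau\Psi(K_\theta)=-\Delta^kb.\tag{3.4}$$
In (M2) the lemma carries a remainder $O(Te^{-cb})$. With the widths used for that model, it is smaller than every power of $1/T$, and we suppress it.

For fixed $k$ we take
$$b_i=\lceil\beta T^{2^{i-k}}\rceil\quad(1\le i<k),\qquad1\le\beta=T^{o(1)}.\tag{3.5}$$
These widths satisfy (3.2) for large $T$. Lemma A.1 splits $\Psi(f)$ into its mean and centred terms $\Psi_J(f)$. For $2\le\ell\le k$,
$$\frac{b_\ell}{b_1\cdots b_{\ell-1}}\le2T^{2^{1-k}}\le\frac{2b}\beta.$$
Write $\|f\|_*^2=b\sum_u\{f(u)-f(u+1)\}^2$. For $f$ supported in $|u-\tau|<5b$, the bound (A.1) now yields
$$\operatorname{Var}_\tau\Psi(f)\le Cb\|f\|_*^2.\tag{3.6}$$
If $\beta\to\infty$, it also shows that all terms except $\Psi_{\{0\}}$ and $\Psi_{\{1\}}$ have variance $o(b)\|f\|_*^2$.

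**Theorem 3.1.** *Assume (2.1). In each of (M1)–(M3),*
$$cH\le e_r(\tau)\le CH.$$
*In particular, in (M3) with $T\delta^2\to\infty$, we have $e_r(\tau)=O(\delta^{-2})$ if and only if $r\ge\log_2\log(T\delta^2)-O(1)$.*

**Proof.** Theorem 2.1 gives the lower bound. If $k=1$, the statistic $\sum_tY_t$ gives the upper bound. For $k\ge2$, take $F=\Psi(L_\tau)$, whose slope is $-\Delta^k$ by (3.4). In (M1) and (M2), the upper bound follows from (3.6) with $\beta=1$.

In (M3), put $\nu=\delta^{-2}$ and $n=T\delta^2$. If $n$ is below a constant $n_0(\eta)$, the statistic $\sum_tY_t$ suffices for every $r$. So let $n\ge n_0$, and suppose first that $2\le k\le\log_2\log n$. Set
$$\gamma=n^{2^{1-k}},\qquad b_i=\lceil\nu10^i\gamma^{2^{i-1}}\rceil\quad(1\le i<k).$$
Since $10b_{k-1}\le2\nu\sqrt n(\log n)^4$, condition (3.2) holds if $n_0$ is large.

The numbers $z_i$ of Lemma A.1 satisfy $bz_0^2=2\nu$ and $z_i^2\le2(i+1)10^{-i}\gamma^{-2^{i-1}}$ for $i\ge1$. In particular, $\prod_{i\ge1}(1+z_i)\le1+C\gamma^{-1/2}$. Also $b_\ell\le2\nu10^\ell\gamma^{2^{\ell-1}}$ for $1\le\ell\le k$. Summing (A.1), with the sets $J$ grouped by $\ell(J)$, gives
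$$\frac{\operatorname{sd}_\tau(F)}{|\Delta|^k}\le Cb\gamma^{-1/2}+C\sum_{\ell=1}^k(bb_\ell)^{1/2}\prod_{i=0}^{\ell-1}z_i\le C\nu\gamma^{1/2}\Big[1+\sum_{\ell\ge1}\Big\{10^\ell\prod_{i=1}^{\ell-1}\frac{2(i+1)}{10^i}\Big\}^{1/2}\Big].$$
The series converges and $\nu\gamma^{1/2}=H$.

If $r>\log_2\log n$, use the statistic of order $k'=\lfloor\log_2\log n\rfloor$. Then $n^{2^{-k'}}\le e^2$, so $e_r(\tau)\le C\nu\le CH$. The last assertion follows because $n^{2^{-r}}$ is bounded exactly when $2^{-r}\log n$ is bounded. □

We next construct an estimator that needs no knowledge of the two laws beyond the choice of $q$. Let $I_Y$ be the ordinary periodogram of $Y$, and start from
$$\hat\tau_1=\frac T\pi\arccos\min\Big\{1,\Big(\frac{I_Y(4\pi/T)}{I_Y(2\pi/T)}\Big)^{1/2}\Big\}.$$

A *step of order $j$, with factor $\beta$ and mesh $m$*, rounds the current estimate to the nearest multiple $\theta$ of $m$ and returns
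$$\theta+b\,\Psi(L_\theta)/\Psi(K_\theta).$$
Here (3.3) and (3.5) are used with $j$ in place of $k$. Ratios with zero denominator are set to zero. The rounding is Le Cam's device for one-step estimators (see van der Vaart, 1998, Section 5.7).

Fix $\beta_T\to\infty$ with $\beta_T=T^{o(1)}$, and let $m_j=\lceil\beta_T^{1/2}T^{2^{-j}}\rceil$. For $j=2,\dots,k$, obtain $\hat\tau_j$ from $\hat\tau_{j-1}$ by a step of order $j$ with factor $\beta_T$ and mesh $m_{j-1}$. Obtain $\hat\tau_k^*$ from $\hat\tau_k$ by one more step of order $k$, with factor $1$ and mesh $m_k$.

Only statistics in $\mathscr S_{kq}$ are evaluated. Each filter is a combination of a few moving sums, so the cost is $O(T)$ for fixed $k$.

**Theorem 3.2.** *Fix $k\ge2$ and let $\tau/T\to\lambda\in(0,1/2)$. Assume either (M2), or that the observations are independent with fixed laws $P,Q$ having $2q$ finite moments and different $q$th moments. Then*
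$$\hat\tau_k^*-\tau=O_P(T^{2^{-k}}).$$
*If $k\ge3$, then also*
$$\frac{\hat\tau_k-\tau}{\beta_T^{1/2}\,T^{2^{-k}}}\to^LN\Big(0,\ \frac{17(\sigma_B^2+2\sigma_A^2)}{3\Delta^2}\Big).$$
*Here $\sigma_B^2,\sigma_A^2$ are the variances of $Y_t$ on the two segments in the independent case, and its long-run variances in (M2).*

**Proof.** At the frequencies $4\pi/T$ and $2\pi/T$, the Fourier transform of $Y$ has means of order $T$ and standard deviations $O(\sqrt T)$. The ratio of the moduli of the means is $\cos(\pi\tau/T)/\cos(\pi/T)$. Hence $\hat\tau_1-\tau=O_P(\sqrt T)$.

Consider a step of order $j$ with a deterministic $\theta=\tau+o(b)$. Its error is
$$b\,\Psi(f_\theta)/\Psi(K_\theta),\qquad f_\theta=L_\theta-b^{-1}(\tau-\theta)K_\theta.$$
By (3.4) and (3.6), the denominator is $-\Delta^jb\{1+o_P(1)\}$, and both $\Psi(f_\theta)$ and $\Psi(L_\tau)$ are centred.

The increments of $L_\theta$ and $L_\tau$ differ at no more than $4|\theta-\tau|$ points, by at most $2/b$ at each. Thus $\|f_\theta-L_\tau\|_*\to0$. By (3.6), the error equals
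$$-\Delta^{-j}\Psi(L_\tau)+o_P(\sqrt b)=O_P(\sqrt b).\tag{3.7}$$

Now suppose that the input has error $O_P(m)$, where the mesh $m$ is $o(b)$. With probability arbitrarily close to one, $\theta$ is one of a bounded number of deterministic values within $O(m)$ of $\tau$. So (3.7) remains valid. In the first $k-1$ steps, $m_{j-1}/b\sim\beta_T^{-1/2}$ and $\sqrt b\sim m_j$. In the last step, $m_k=o(T^{2^{1-k}})$. Induction gives (3.7) at every step and proves the first assertion.

For $\hat\tau_k$, the factor $\beta_T$ diverges, so only $\Psi_{\{0\}}+\Psi_{\{1\}}$ contributes to the limit. When $k\ge3$, (3.1) shows that the weights $g_J$ of the Appendix are, for $f=L_\tau$,
$$g_{\{0\}}(t)=\Delta^{k-1}L(t/b),\qquad g_{\{1\}}(t)=\Delta^{k-1}\{\Lambda(t/b)+(-1)^{k-1}\Lambda((t-\tau)/b)\}.$$
Put $M=\Lambda*L'$. The coefficient of $Y_x-EY_x$ in $-\Delta^{-k}(\Psi_{\{0\}}+\Psi_{\{1\}})$ is
$$\Delta^{-1}\Big\{M\Big(\frac xb\Big)+M\Big(\frac{x-\tau}b\Big)+(-1)^{k-1}M\Big(\frac{x-2\tau}b\Big)\Big\},$$
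up to an error $O(1/b)$ at $O(b)$ points. The three functions have disjoint supports on the circle. The first two are split evenly between the segments, and the third lies after the change.

Let $\Phi$ be the distribution function with density $\Lambda$. The function $M$ is even. It equals $1$ on $[0,1]$, $1-2\Phi(x-2)$ on $[1,3]$, $\Phi(x-4)-1$ on $[3,5]$, and $0$ beyond. Hence
$$\int M^2=2\Big(1+\frac{16}{15}+\frac{23}{30}\Big)=\frac{17}3.$$
For independent data, Lindeberg's theorem gives the stated limit. In (M2) the linear form is Gaussian. Its coefficients change by $O(1/b)$ per observation and the covariances are summable, so the same variance formula holds with long-run variances. □

We now turn Theorem 2.1 into statements about estimators. Given a sequence $\tau=\tau_T$, call $\hat\tau$ *smooth of order $r$ at scale $a_T\ge1$* if
$$(\hat\tau-\tau)/a_T=G(F_{1,T},\dots,F_{l,T})+o_P(1)\tag{3.8}$$
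under $\mathbf P_{\tau+\lfloor za_T\rfloor}$ for every $z\ge0$. Here $G$ is a fixed continuous function, $F_{i,T}\in\mathscr S_r$ and $E_\tau F_{i,T}^2=O(1)$. A moment estimator with a locally uniform linear expansion has this form with $l=1$, however many ordinates it uses.

**Theorem 3.3.** *Assume (M1) with $q=1$ and $r\ge2$, and let $\tau/T\to\lambda\in(0,1/2)$.*

1. *The estimator $\hat\tau_r^*$ is smooth of order $r$ at scale $T^{2^{-r}}$.*
2. *Let $\hat\tau$ be smooth of order $r$ at a scale $a_T=o(T^{2^{-r}})$. For every $R>0$, with $\tau'=\tau+\lfloor(2R+2)a_T\rfloor$,*
$$\liminf_{T\to\infty}\big\{\mathbf P_\tau(|\hat\tau-\tau|>Ra_T)+\mathbf P_{\tau'}(|\hat\tau-\tau'|>Ra_T)\big\}\ge1.$$

**Proof.** For part 1, let the true change-point be $\tau'=\tau+O(\sqrt b)$. By (3.4) and (3.6), $\Psi(L_{\tau'})-\Psi(L_\tau)$ has mean $\Delta^r(\tau'-\tau)$ and variance $o(b)$. So (3.7), applied at $\tau'$, gives $\hat\tau_r^*-\tau=-\Delta^{-r}\Psi(L_\tau)+o_P(\sqrt b)$.

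For part 2, put $h=\tau'-\tau$. Couple $X\sim\mathbf P_\tau$ and $X'\sim\mathbf P_{\tau'}$ so that they agree outside $W=[\tau,\tau')$. Let $F\in\mathscr S_r$ have $\operatorname{Var}_\tau F\le1$. We use the notation of the proof of Theorem 2.1, where now $\tilde p=p$.

Let $A_j^W$ retain the entries of $A_j$ with at least one time in $W$. By symmetry, $\|A_j^W\|^2\le jh\rho_j^2$. Write $\phi(X')-s=u+\xi'$, where $\xi'$ is centred and $\|u\|=\delta\sqrt h$. Entries with no time in $W$ cancel, so
$$F(X')-F(X)=\sum_{j=1}^r\frac{A_j^W[(u+\xi')^{\otimes j}]-A_j^W[\xi^{\otimes j}]}{j!}.$$
Expand in $u$ and use the orthogonality behind (2.4). Since $2^{j-1}\ge(j+1)/2$, Lemma 2.1 gives
$$\|F(X')-F(X)\|_{L^2}\le C\sum_{j=1}^rh^{(j+1)/2}\rho_j\le C\sum_{j=1}^r(h\varepsilon)^{(j+1)/2}\to0.$$

By (3.8) and tightness, $\hat\tau(X')-\hat\tau(X)=o_P(a_T)$. If both estimates were within $Ra_T$ of their targets, they would differ by at least $a_T$. That event therefore has vanishing probability. □

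No smoothness condition is needed when periodograms are averaged over many records. Extend (M1) to fractional change-points by $\mathbf P_{\tau+\alpha}=(1-\alpha)\mathbf P_\tau+\alpha\mathbf P_{\tau+1}$, which mixes only the law of $X_\tau$. Take $N$ independent records, each of which may be cyclically shifted by an unknown amount. Retain only the averages of their periodograms of orders at most $r$.

**Theorem 3.4.** *Assume (M1) and (2.1), and let $P,Q$ be known and have densities. Let $0<\alpha<1$ and $\theta_0=\tau+\alpha$. With the infimum taken over all measurable functions of the averaged periodograms,*
$$cH^2\le\lim_{R\to\infty}\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le R/\sqrt N}N\,E_\theta(\hat\theta-\theta)^2\le CH^2.$$

**Proof.** Let $\mathbf F=(F_1,\dots,F_l)$ be a basis of $\mathscr S_r$ modulo constants. The retained data are equivalent to its average $\bar{\mathbf F}$. Put $g=E_{\tau+1}\mathbf F-E_\tau\mathbf F$. Let $\Gamma_0,\Gamma_1,\Gamma$ be its covariance matrices at $\tau$, $\tau+1$ and $\theta_0$. They are nonsingular, and
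$$\Gamma=(1-\alpha)\Gamma_0+\alpha\Gamma_1+\alpha(1-\alpha)gg'.\tag{3.9}$$

The vectors $\partial_t\mathbf F(x)$, over all $t$ and $x$, span $\mathbf R^l$. So the polynomial map $(x^1,\dots,x^l)\mapsto\sum_i\mathbf F(x^i)$ has full rank somewhere, and hence almost everywhere. A sum of $l$ independent copies of $\mathbf F(X)$ therefore has a density.

We use Prokhorov's theorem (see Bally and Caramellino, 2016). It states that normalized sums of i.i.d. vectors with finite nonsingular covariance converge to the normal law in total variation, provided some partial sum has a density.

Let $\theta=\theta_0+h/\sqrt N$, and condition on the binomial number $N_1$ of records drawn from $\mathbf P_{\tau+1}$. Apply Prokhorov's theorem to both groups. The conditional law of $\sqrt N(\bar{\mathbf F}-E_{\theta_0}\mathbf F)$ is then within $o_P(1)$, in total variation, of the normal law with mean $g(N_1-N\alpha)/\sqrt N$ and covariance $(1-\alpha)\Gamma_0+\alpha\Gamma_1$.

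Convolution with a fixed nonsingular normal law turns weak convergence into convergence in total variation. By the central limit theorem for $N_1$, the unconditional law thus converges in total variation to the normal law with mean $hg$ and covariance $\Gamma$.

By the Hájek–Le Cam asymptotic minimax theorem (see van der Vaart, 1998, Chapters 8–9), the limiting risk is at least the minimax risk in this Gaussian shift experiment, namely
$$(g'\Gamma^{-1}g)^{-1}=\min_{F\in\mathscr S_r}\frac{\operatorname{Var}_{\theta_0}F}{(E_{\tau+1}F-E_\tau F)^2}.$$
For a minimizing $F$, the unbiased estimator $\tau+(\bar F-E_\tau F)/(E_{\tau+1}F-E_\tau F)$ attains this value. By (3.9) and Theorem 2.1, the value is at least $cH^2$. The statistics used for Theorem 3.1 obey the same variance bound at $\tau$ and at $\tau+1$, so it is at most $CH^2$. □

***Remark.*** Theorem 3.2 of Terdik et al. (2016) asserts a normal limit at scale $a_T=1$, obtained by linearizing a least squares estimator in the periodogram. Theorem 3.3 with $r=2$ shows that this accuracy is incompatible with a locally uniform linearization. Their derivation treats the ordinates as having bounded variance, whereas after a change in mean the first ordinate has variance of order $T$. Theorem 3.2 above recovers normal limits for $\tau/T$, at rates $T^{1-\zeta}$ with $\zeta>0$ arbitrarily small, by using higher orders.

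## 4. Examples

*Changes in mean and variance.* Table 1 lists the orders given by Theorem 3.1 in (M1). Its first row applies whether or not the variance changes too.

**Table 1:** Order of $e_r(\tau)$, in observations.

| Change | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=6$ |
|---|---|---|---|---|---|
| Mean | $T^{1/2}$ | $T^{1/4}$ | $T^{1/8}$ | $T^{1/16}$ | $T^{1/64}$ |
| Variance, equal means | – | $T^{1/2}$ | $T^{1/2}$ | $T^{1/4}$ | $T^{1/8}$ |

*Dependent data.* Model (M2) includes a level shift in Gaussian ARMA noise with positive spectral density. It also includes two independent Gaussian ARMA segments with different means and positive spectral densities. The first row of Table 1 applies to both.

*Transformed data.* Let the observations be independent, with $1/\kappa\le dP/dQ\le\kappa$. Consider cross-periodograms of orders at most $r$ of finitely many bounded transformations of $X_t$, such as indicators or clipped values. These are sums of products of functions of at most $r$ distinct observations.

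Choose $\phi$ to be a basis of those functions modulo constants, centred and orthonormal under $Q$. Its covariance under $P$ has eigenvalues in $[1/\kappa,\kappa]$, and $\|E_P\phi\|^2\le\kappa$ by Bessel's inequality. The proof of Theorem 2.1 for (M1) applies with $k=r$, $\delta=\sqrt\kappa$ and no coordinates fixed. The standard error is therefore at least $cT^{2^{-r}}$, with $c$ independent of the transformations.

## Appendix

Number the factors in (3.3) as $0,1,\dots,k-1$. Write the $i$th factor as $\psi_i(t)+Z_i(t)$, where $\psi_i(t)$ is its mean and
$$Z_i(t)=\sum_uw_i(u)(Y_{t+u}-EY_{t+u}).$$
The weights of $D_f$ are $w(u)=f(u)-f(u+1)$.

For $J\subseteq\{0,\dots,k-1\}$, put
$$g_J(t)=\prod_{i\notin J}\psi_i(t),\qquad\Psi_J(f)=\sum_tg_J(t)\prod_{i\in J}Z_i(t).$$
Let $\ell(J)$ be the smallest index outside $J$, and let it be $k$ if there is none. In (M2), the product of the $Z_i(t)$ is understood as a Wick product (Janson, 1997).

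Let $\sigma^2$ bound the operator norm of $\operatorname{Cov}(Y)$. Put $\nu=\sigma^2/\Delta^2$ and $z_i^2=2(i+1)\nu/b_i$.

**Lemma A.1.** *Assume (3.2) and $\eta T\le\tau\le(1/2-\eta)T$. Let $f$ be supported in $|u-\tau|<5b$. For independent observations,*
$$\Psi(f)=-\Delta^k\sum_{|t|<b}\Lambda(t/b)f(\tau-t)+\sum_{J\ne\emptyset}\Psi_J(f).$$
*The terms with $J\neq\emptyset$ are centred and satisfy*
$$\|\Psi_J(f)\|_{L^2}\le20|\Delta|^k\|f\|_*\,(bb_{\ell(J)})^{1/2}\prod_{i\in J}z_i.\tag{A.1}$$
*In (M2), for fixed $k$, the same holds with an additional remainder of $L^2$ norm $O(Te^{-cb})\|f\|_*$.*

**Proof.** Let $\|f\|_*=1$. The Cauchy–Schwarz inequality gives $|f|\le\sqrt5$.

By (3.1), $\psi_0$ is supported within distance $b$ of $0$ and $\tau$, and $\psi_1$ within distance $5b$ of $0$ and $-\tau$. The points $0,\tau,-\tau$ are at circular distance at least $\eta T$ from one another. So $\psi_0\psi_1$ vanishes unless $|t|<b$. For such $t$, every $\psi_i(t)$ with $i\ge2$ equals $\Delta$. This identifies the term $J=\emptyset$.

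The weights are supported as follows:

- $w_0$ in $[-b,b)$;
- $w_1$ in $[\tau-5b,\tau+5b)$;
- $w_i$ in $[-2b_i,-b_i)\cup[b_i,2b_i)$ for $i\ge2$.

These sets are at circular distance at least $b$ from one another. Moreover, $\|w_i\|^2\le2/b_i$ for every $i$.

For $J\ne\emptyset$, the term $\Psi_J$ is a multilinear form in the centred observations, with coefficients
$$c(x)=\sum_tg_J(t)\prod_{i\in J}w_i(x_i-t),\qquad x=(x_i)_{i\in J}.$$
They vanish unless the $x_i$ are distinct, so the form is centred. Monomials on different sets of times are orthogonal, and each set arises from at most $|J|!$ tuples. With $R_i(v)=\sum_uw_i(u)w_i(u+v)$, it follows that
$$E\Psi_J^2\le|J|!\,\sigma^{2|J|}\sum_xc(x)^2=|J|!\,\sigma^{2|J|}\sum_{t,t'}g_J(t)g_J(t')\prod_{i\in J}R_i(t-t').\tag{A.2}$$

Here $|R_i|\le2/b_i$ and $|g_J|\le\sqrt5\,|\Delta|^{k-|J|}$. The support of $g_J$ has at most $20b_{\ell(J)}$ points.

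For each $t$, at most $4b$ values of $t'$ contribute. If $0\in J$, this is because $R_0(v)=0$ at circular distance $|v|\ge2b$. If $0\notin J$, it is because $t'$ must lie in the support of $\psi_0$. Since $|J|!\le\prod_{i\in J}(i+1)$, the bound (A.1) follows from (A.2).

In (M2), Wick's formula shows that $\Psi_J$ is centred and that (A.2) still holds. An ordinary product of the $Z_i(t)$ differs from the Wick product by finitely many terms, each containing a covariance between $Z_i(t)$ and $Z_{i'}(t)$ with $i\ne i'$. The weights have bounded $\ell^1$ norms and their supports are at least $b$ apart, so every such covariance is $O(e^{-cb})$. The other factors have bounded moments. Summing over $t$ gives the stated remainder. □
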